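# Experience-replay Dynamics with an Optimal Last-iterate Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience-replay innovative dynamics (ERID) update a policy by applying a revision protocol to the average rewards in a buffer. Zhang, Stella and Barreiro-Gomez showed that ERID approaches the corresponding evolutionary dynamics in a limit of small steps and large buffers. This leaves open how close the agents are to equilibrium after $t$ rounds. We first give their theorem an explicit error bound. We then construct a protocol whose played policies have NashConv $O(\sqrt{\log\log t/t})$, with high probability and simultaneously for all rounds. This holds in every two-player null-stable game, including every zero-sum game, and each agent observes only its own actions and rewards. The best previous high-probability rate in this setting was $\tilde O(t^{-1/4})$. That rate has been regarded as optimal, but the lower bound behind this view hides one agent's action from that agent itself. When payoffs drift by at most $\nu$ per round, our bound gains a term $\tilde O(\nu^{1/3})$. We prove that both exponents, $1/2$ and $1/3$, are optimal.

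## 1 Introduction

In multi-agent reinforcement learning (MARL), an agent learns from rewards that depend on the changing policies of other agents. Evolutionary game theory offers deterministic models of this process, beginning with the link between Cross learning and replicator dynamics [5]. Replicator dynamics can cycle in zero-sum games, so equilibrium is usually recovered by averaging over time. Innovative dynamics, such as Brown–von Neumann–Nash (BNN) [6] and Smith [18], approach equilibrium without averaging [14].

Zhang, Stella and Barreiro-Gomez [20] turned these dynamics into a learning algorithm, ERID. Their main theorem states that ERID with step size $\alpha$ and buffer size $K$ follows the BNN dynamics as $\alpha K\to0$ and $K\to\infty$. Its purpose is to transfer convergence in null-stable games to the learning agents, particularly in changing environments. It gives no rate and does not cover changing payoffs. Later work [19] treats BNN with noisy observations of all payoffs and proves convergence to a neighborhood whose size depends on the noise.

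A parallel literature studies last-iterate rates in zero-sum games when each agent sees only its own actions and rewards. Up to logarithms, the high-probability rate has improved from $t^{-1/8}$ [7] to $t^{-1/5}$ [8] and then to $t^{-1/4}$ [12]. Because of a lower bound of Fiegel et al. [11], the last of these is described as optimal [9, 12, 13]. The rate $t^{-1/2}$ is known when agents also observe each other's actions [13, 21]. It is also known, with game-dependent constants, when the equilibrium is unique and pure [15].

*Contribution.* We strengthen the main theorem of [20] in two steps.

- Theorem 1 bounds the distance between ERID and its limiting dynamics by $O(\alpha K+K^{-1/2})$, for every Lipschitz protocol.
- Theorem 2, our main result, replaces the limit statement with an equilibrium guarantee at every round. With a new *echo protocol*, NashConv is $\tilde O(t^{-1/2}+\nu^{1/3})$. The constants are polynomial in the number of actions and otherwise independent of the game.

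Theorem 3 shows that neither exponent can be improved. In particular, observing the opponent's actions does not change the optimal exponent of $t$.

Several ingredients come from earlier work. We follow the rest points of replicator dynamics with mutation [1, 2], which are the log-barrier equilibria used in [12, 13]. Hait et al. [13] also use epochs and empirical means, but they estimate the payoff matrix from observed action pairs. Our policy update approximates a short-step interior-point iteration [16] through a look-ahead of extragradient type [17]. Using play to evaluate matrix–vector products appears in [10]. The new ingredient is a way for each agent to learn its own preconditioner from its own rewards while play stays near equilibrium.

Section 2 fixes the model. Section 3 presents the algorithms and proves the upper bounds. Section 4 compares them with the lower bound and with earlier results, and Section 5 concludes.

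### 1.1 Motivating Example

The lower bound of [11] uses games in which the row agent pays the column agent, in expectation,

$$
\begin{pmatrix}2/3-\theta&1/3+\theta\\ 1/3&2/3\end{pmatrix},\qquad |\theta|\le 1/12 .
$$

At equilibrium, the column agent plays $(1/2,1/2)$ and the row agent chooses its first action with probability $p^*=1/(2-6\theta)$. Against $(1/2,1/2)$, both rows cost $1/2$ for every $\theta$. It therefore seems that convergence of the column agent must deprive the row agent of information.

Theorem 5.1 of [11] makes this precise under the assumption that the column agent's sampled action is never observed, even by the column agent. A replay buffer, however, records its owner's actions, as do the algorithms of [7, 11, 12].

This changes the problem. If the row agent plays $(p,1-p)$, the two columns differ in payoff by $(2/3-2\theta)(p-p^*)$. The column agent can thus detect an error of size $s$ in about $s^{-2}$ rounds. If it responds by shifting its policy by $s$, the two rows differ by $(2/3-2\theta)s$. The row agent detects this in another $s^{-2}$ rounds, and NashConv remains $O(s)$ throughout. A related asymmetry is exploited in [9] for known $2\times2$ games with observed action counts.

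In a general game, the effect of one agent on the other is unknown and can vary by orders of magnitude between directions. The echo protocol learns the right size of response in each direction.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The all-ones vector is $\mathbf 1$ and the standard basis vectors are $e_j$. For a policy $x$, let $X=\operatorname{diag}(x)$ and let $\Pi_x$ be the orthogonal projection onto $x^\perp$. We define $Y$ and $\Pi_y$ in the same way.

### 2.1 Game Theory

Two agents have $M\ge2$ actions each. An agent with fewer actions can duplicate one, so a common upper bound $M$ suffices. A game is a pair $A,B\in[-1,1]^{M\times M}$. Under policies $x$ and $y$, the payoff vectors of agents 1 and 2 are $Ay$ and $Bx$, and

$$
\operatorname{NashConv}(x,y)=\max_i(Ay)_i-x^\top Ay+\max_j(Bx)_j-y^\top Bx\le4 .
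$$

The game is *null-stable* [14] if

$$
h^\top Ak+k^\top Bh=0\quad\text{whenever }\mathbf 1^\top h=\mathbf 1^\top k=0. \tag{1}
$$

Zero-sum games, where $B=-A^\top$, satisfy (1), and their NashConv is the duality gap. The *stable* games, defined by "$\le0$" in (1), form the same class here, as replacing $h$ by $-h$ shows.

Round $t=1,2,\dots$ uses a game $(A_t,B_t)$ from an unknown sequence fixed in advance. The sequence has *drift at most $\nu$* if no entry changes by more than $\nu$ between consecutive rounds. A fixed game has $\nu=0$.

Given the past, the agents draw their actions independently from their current policies. Each receives a reward in $[-1,1]$ whose mean, given the past and both actions, is the corresponding entry of its matrix. Each observes only its own action and reward. We write $\operatorname{NashConv}_t$ for the NashConv of the policies played at round $t$ in the game of that round.

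### 2.2 Dynamics and Learning

A revision protocol assigns switching rates $\eta_{ij}\ge0$ to a policy $\pi$, a payoff vector $f$ and a mean payoff $\bar f$. It defines the field

$$
\Phi_i(\pi,f,\bar f)=\sum_j\pi_j\eta_{ji}-\pi_i\sum_j\eta_{ij}
$$

and the dynamics

$$
\dot x=\Phi(x,Ay,x^\top Ay),\qquad \dot y=\Phi(y,Bx,y^\top Bx). \tag{2}
$$

BNN has $\eta_{ij}=[f_j-\bar f]_+$, and Smith has $\eta_{ij}=[f_j-f_i]_+$.

The choice $\eta_{ij}=\pi_j[f_j-f_i]_++\mu$ gives replicator dynamics with mutation rate $\mu>0$. A policy $x$ is at rest against $f$ exactly when $x_i(\lambda-f_i)=\mu$ for some $\lambda$ and all $i$. Equivalently, the *residual* $\Pi_x(Xf/\mu+\mathbf 1)$ vanishes. The following standard estimate (compare [12]) shows that a residual of constant size is already sufficient for our purposes.

**Lemma 1.** *Let $x$ be an interior policy and $f\in[-1,1]^M$, and suppose $\|\Pi_x(Xf/\mu+\mathbf 1)\|\le1/2$. Then $1/x_i\le4/\mu+3M$ for all $i$. Moreover, every policy $\tilde x\le\frac43x$ satisfies $\max_if_i-\tilde x^\top f\le2M\mu$.*

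*Proof.* Let $q$ be the residual. For some $\lambda$,

$$
x_i(\lambda-f_i)=\mu(1-q_i)\in[\mu/2,\,3\mu/2]\quad\text{for all }i.
$$

Summing gives $\lambda\le1+3M\mu/2$. Hence $\mu/(2x_i)\le2+3M\mu/2$, which is the first claim. Also $\lambda\ge\max_if_i$ and $\sum_i\tilde x_i(\lambda-f_i)\le2M\mu$, which gives the second. ∎

## 3 Finite-time Experience-replay Dynamics

We first bound the error of the buffer averages. We then apply this bound to the protocols of [20] and to the echo protocol.

### 3.1 Experience Replay

As in [20], a buffer holds an agent's last $K$ actions and rewards. Let $I_i$ be the set of stored rounds in which action $i$ was played. Let $\bar r_i$ be the average reward over $I_i$, with $\bar r_i=0$ if $I_i$ is empty. We write $\mathbf r=(\bar r_1,\dots,\bar r_M)$, and $\bar r$ for the average of all stored rewards.

**Lemma 2.** *Fix $K$ consecutive rounds and condition on the history before them. Suppose action $i$ has probability at least $p$ in each of these rounds. Let $f_s$ be its expected payoff against the opponent's policy at round $s$. If $0<L\le Kp/8$, then with probability at least $1-3e^{-L}$ the set $I_i$ is nonempty and*

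$$
\Big|\bar r_i-\frac1{|I_i|}\sum_{s\in I_i}f_s\Big|\le2\sqrt{\frac L{Kp}} .
$$

*Proof.* Let $r_s$ be the reward at round $s$ and put $Z=\sum_{s\in I_i}(r_s-f_s)$. Given the past and the choice of action $i$, the reward lies in $[-1,1]$ and has mean $f_s$. Applying Hoeffding's lemma round by round gives

$$
\mathbb E\exp\big(\pm\lambda Z-\lambda^2|I_i|/2\big)\le1\quad\text{for every }\lambda>0 .
$$

Conditioning round by round also gives $\mathbb E\,e^{-|I_i|}\le e^{-(1-1/e)Kp}$. By Markov's inequality, outside an event of probability $3e^{-L}$,

$$
|Z|\le\frac{\lambda|I_i|}2+\frac L\lambda,\qquad |I_i|\ge(1-1/e)Kp-L\ge\frac{Kp}2 .
$$

Choose $\lambda=2\sqrt{L/(Kp)}$ and divide by $|I_i|$. ∎

### 3.2 ERID with Lipschitz Protocols

In ERID, each agent updates its policy after every round by

$$
\pi(t+1)=\pi(t)+\alpha\,\Phi(\pi(t),\mathbf r,\bar r). \tag{3}
$$

Call a protocol *Lipschitz* if, for payoffs in $[-1,1]$, the field $\Phi$ is Lipschitz and $\sum_j\eta_{ij}\le\Lambda$ for a constant $\Lambda$. This covers BNN and Smith. It also covers the Smith-replicator-based protocol of [20], extended outside its constraint set by taking positive parts.

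**Theorem 1.** *Fix any game, a Lipschitz protocol, an interior initial profile and a horizon $\tau>0$. Let $\zeta$ solve (2) from that profile, and let $\boldsymbol\pi(t)$ be the profile generated by (3). For all $\alpha\le1/(2\Lambda)$ and $K\ge1$,*

$$
\mathbb E\max_{0\le t\le\tau/\alpha}\|\boldsymbol\pi(t+1)-\zeta(\alpha t)\|=O\big(\alpha K+K^{-1/2}\big),
$$

*with a constant independent of $\alpha$ and $K$.*

*Proof.* We use the usual Gronwall argument, as in [3]. Since $\pi_i(t+1)\ge(1-\alpha\Lambda)\pi_i(t)\ge e^{-2\alpha\Lambda}\pi_i(t)$, all action probabilities up to the horizon exceed some $p>0$ independent of $\alpha$ and $K$.

Let $\xi_t\le2$ be the largest difference, over both agents, between one of $\bar r_1,\dots,\bar r_M,\bar r$ and the corresponding expected payoff under $\boldsymbol\pi(t)$. For $K\le t\le\tau/\alpha$, there are three sources of error.

- Policies, and hence expected payoffs, vary by $O(\alpha K)$ across the buffer.
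- By Lemma 2, the sampling error of $\bar r_i$ exceeds $s\le1/\sqrt2$ with probability at most $3e^{-Kps^2/4}$, where an empty $I_i$ counts as error 2. Its expectation is therefore $O(K^{-1/2})$.
- The sampling error of $\bar r$ is an average of $K$ martingale differences, so its second moment is at most $1/K$.

Thus $\mathbb E\xi_t=O(\alpha K+K^{-1/2})$ for these $t$.

Put $\gamma_t=\|\boldsymbol\pi(t+1)-\zeta(\alpha t)\|$, so that $\gamma_0=0$. The field in (2) is bounded and Lipschitz. Hence, for a constant $c_1$,

$$
\gamma_t\le(1+c_1\alpha)\gamma_{t-1}+c_1\alpha(\xi_t+\alpha).
$$

It follows that $\max_t\gamma_t\le c_1e^{c_1\tau}\alpha\sum_{t\le\tau/\alpha}(\xi_t+\alpha)$. The rounds $t<K$ contribute $O(\alpha K)$. Taking expectations completes the proof. ∎

Letting $\alpha K\to0$ and $K\to\infty$ recovers Theorems 1–3 of [20]. The interior start is necessary. Suppose an agent initially plays only an action that always pays $1/2$, while a second action always pays $1$. Then $\bar r_2=0$ forever and ERID with BNN never moves, although the BNN dynamics do.

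### 3.3 ERID with the Echo Protocol

The constant in Theorem 1 grows with the horizon. To control all rounds, we let the protocol keep a memory and adapt the buffer size.

Agent 1 stores an interior *base policy* $x$ and a symmetric positive semidefinite *gain* $P$ with range $x^\perp$. Agent 2 stores $y$ and $Q$ in the same way. Time is divided into epochs $n=0,1,\dots$, each consisting of $2M+2$ blocks of $K_n$ rounds.

Given $\delta\in(0,1)$ and a drift bound $\nu\ge0$, set

$$
c=\frac1{100},\qquad \varepsilon=\frac{c^3}{\sqrt M},\qquad \mu_0=\frac1{c^2\sqrt M},\qquad L_n=\log\frac{18M^2(n+1/\varepsilon)^2}{\delta},
$$

$$
\varphi_n=\frac{(10^5\nu ML_n)^{1/3}}{\varepsilon},\qquad
\mu_n=\min\Big\{\mu_0,\max\Big\{\frac{\mu_0}{(1+\varepsilon)^n},\varphi_n\Big\}\Big\},\qquad
K_n=\Big\lceil\frac{2048L_n}{(\varepsilon\mu_n)^2}\Big\rceil .
$$

The mutation rate $\mu_n$ decreases geometrically until it meets the floor $\varphi_n$ imposed by the drift.

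**Algorithm 1: ERID with the echo protocol** (written for agent 1; agent 2 runs the same rule)

Start with $x$ uniform and $P=\Pi_x$. In epoch $n$:

1. For $j=0,\dots,2M+1$, play $x\circ(\mathbf 1+Pw_j/4)$ for $K_n$ rounds. From the buffer of these rounds, compute the *reading* and the *response*
$$
\rho_j=\Pi_x(X\mathbf r/\mu_n+\mathbf 1),\qquad d_j=4(\rho_j-\rho_0).
$$
The inputs are
$$
w_0=0,\qquad w_j=e_j\ \text{ and }\ w_{M+j}=d_j\quad(1\le j\le M),\qquad w_{2M+1}=\rho_0 .
$$

2. Form $\hat U=[d_1\ \cdots\ d_M]$, $\hat E=[d_{M+1}\ \cdots\ d_{2M}]$ and
$$
\hat H=\Pi_x\big(P^2-\hat E-\hat E^\top-\hat U\hat U^\top\big)\Pi_x .
$$

3. Set $u=P(P\rho_0+d_{2M+1})$ and $x^+=x\circ(\mathbf 1+u)$.

4. Set $W=P\hat H^{-1/2}$, $D=\operatorname{diag}(\mathbf 1+u)^{-1}$ and $P^+=(DWW^\top D)^{1/2}$. Replace $(x,P)$ by $(x^+,P^+)$.

Here $\hat H^{-1/2}$ is taken on $x^\perp$ and extended by zero. If an instruction is undefined or produces a non-interior policy, the agent plays uniformly from then on.

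In blocks $1,\dots,M$, each agent probes its opponent. In blocks $M+1,\dots,2M$, each reacts to the payoff changes it has just experienced, so each receives an echo of its own probes. In the last block, each takes a trial step along its residual.

Every policy change has the form (3), with $\alpha=1$ and $\eta_{ij}$ equal to the probability of action $j$ in the next policy. As in BNN, this rate does not depend on $i$. Unlike BNN, it depends on the stored gain and on earlier readings.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Suppose every game $(A_t,B_t)$ is null-stable, the drift is at most $\nu$, and both agents use Algorithm 1. Then, with probability at least $1-\delta$, for all $t\ge1$,*

$$
\operatorname{NashConv}_t\le c_0\left[M^{9/4}\sqrt{\frac{\log\big(M\log(3t)/\delta\big)}{t}}+M^{11/6}\Big(\nu\log\frac{Mt}\delta\Big)^{1/3}\right].
$$

The bound covers every policy played, including the probes.

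### 3.4 Proof of Theorem 2

Fix an epoch and drop its index. Let $(A,B)$ be the game at its first round. A superscript $+$ refers to the start of the next epoch, and a prime marks a reading, response or input of agent 2. Define

$$
g_x=\Pi_x(XAy/\mu+\mathbf 1),\qquad g_y=\Pi_y(YBx/\mu+\mathbf 1),\qquad C=\Pi_xXAY\Pi_y/\mu .
$$

The columns of $X\Pi_x$ and $Y\Pi_y$ sum to zero, so (1) gives

$$
\Pi_yYBX\Pi_x/\mu=-C^\top. \tag{4}
$$

Put $U=CQ$ and $V=C^\top P$, and let

$$
H_x=P(I+CC^\top)P=P^2+V^\top V,\qquad H_y=Q(I+C^\top C)Q=Q^2+U^\top U .
$$

Exchanging the agents replaces $(C,U,V)$ by $(-C^\top,-V,-U)$. It therefore suffices to prove each estimate for agent 1.

Call the state *calibrated* if

$$
\|g_x\|,\ \|g_y\|\le c^2,\qquad \|H_x-\Pi_x\|_F,\ \|H_y-\Pi_y\|_F\le c. \tag{5}
$$

In a calibrated state, $P,Q,U,V$ all have norm at most $1.01$, even though $\|C\|$ may be of order $1/\mu$. We show that calibration persists from one epoch to the next.

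We need three facts about the schedule.

- Since $\varepsilon\mu\le\varepsilon\mu_0=c/M$ and $\varepsilon\le1$, we have $(\varepsilon\mu)^{-2}\ge\max\{M,1/\mu\}$.
- Since $L_n\ge2$ and $0\le L_{n+1}-L_n\le2\varepsilon$, the ratio $\kappa=\mu/\mu^+$ lies between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. In particular, $|\kappa-1|\le\varepsilon$.
- The epoch length $\ell=(2M+2)K$ satisfies

$$
\ell\le\frac{6147\,ML}{(\varepsilon\mu)^2},\qquad\text{and hence}\qquad \nu\ell\le\frac{\varepsilon\mu}{16}\quad\text{if }\mu\ge\varphi. \tag{6}
$$

The first lemma shows that an epoch produces accurate measurements without leaving the neighborhood of equilibrium.

**Lemma 3.** *Suppose the state is calibrated and $\mu\ge\varphi$. With conditional probability at least $1-18M^2e^{-L}$, every round of the epoch has $\operatorname{NashConv}_t\le5M\mu$, and for every block $j$,*

$$
\|\rho_0-g_x\|,\ \|\rho_0'-g_y\|\le\varepsilon/8,\qquad \|d_j-Uw_j'\|,\ \|d_j'+Vw_j\|\le\varepsilon. \tag{7}
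$$

*Proof.* Consider a block whose inputs $w,w'$ have norm at most $1.02$. Then $Pw/4$ lies in $x^\perp$ and has norm at most $1/3$. So $\tilde x=x\circ(\mathbf 1+Pw/4)$ is a policy with $\frac23x\le\tilde x\le\frac43x$. The same holds for the opponent's policy $\tilde y$. By linearity,

$$
\Pi_x(XA\tilde y/\mu+\mathbf 1)=g_x+Uw'/4, \tag{8}
$$

and this vector has norm at most $1/2$.

Lemma 1, applied to both agents, bounds NashConv in the game $(A,B)$ by $4M\mu$. By (6), drift adds at most $4\nu\ell\le M\mu$.

Lemma 1 also gives $1/x_i\le4/\mu+3M$. Since $K\ge2048L\max\{M,1/\mu\}$, Lemma 2 applies with $p=x_i/2$. Outside an event of probability $3Me^{-L}$,

$$
|\bar r_i-(A\tilde y)_i|\le\sqrt{\frac{8L}{Kx_i}}+\nu\ell\quad\text{for all }i .
$$

Using $\sum_ix_i=1$ and $\|x\|\le1$, we obtain

$$
\|X(\mathbf r-A\tilde y)\|\le\sqrt{8L/K}+\nu\ell\le\varepsilon\mu/8 .
$$

Thus the reading is within $\varepsilon/8$ of (8). Subtracting the reading of block 0 and multiplying by 4 gives (7).

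As long as the earlier readings have this accuracy, each new input has norm at most $1.01+\varepsilon\le1.02$. The argument therefore applies to the blocks in order. The total failure probability is at most $2(2M+2)\cdot3Me^{-L}\le18M^2e^{-L}$. ∎

Agent 1 observes $U$, the effect of its opponent on itself. Its update requires $V$, its own effect on the opponent. The next lemma shows that calibrated symmetric gains make the two nearly reciprocal, regardless of the size of $C$.

**Lemma 4.** *In a calibrated state, $\|V^\top-U\|_F\le3c$.*

*Proof.* Let $R_x=(I+CC^\top)^{1/2}$ and $R_y=(I+C^\top C)^{1/2}$. Both $R_x$ and $P$ preserve $x^\perp$ and are positive definite there. Let $G$ be the restriction of $R_xP$ to $x^\perp$, so that $G^\top G=H_x$ on this subspace.

As a product of two positive definite maps, $G$ has positive real eigenvalues. Choose an orthonormal basis in which it is upper triangular. Then $G^{-1}$ is also upper triangular. Below the diagonal, $G^\top-G^{-1}$ therefore agrees with $G^\top$. On the diagonal, $|G_{ii}-1/G_{ii}|\ge|G_{ii}-1|$ because $G_{ii}>0$. Hence, on $x^\perp$,

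$$
\|G-I\|_F\le\|G^\top-G^{-1}\|_F=\|(H_x-I)G^{-1}\|_F\le\frac c{\sqrt{1-c}} .
$$

This bounds $\|R_xP-\Pi_x\|_F$, and the same bound holds for $\|R_yQ-\Pi_y\|_F$.

The singular value decomposition of $C$ shows that $J=R_x^{-1}C=CR_y^{-1}$ satisfies $\|J\|\le1$ and $\Pi_xJ=J\Pi_y=J$. Therefore

$$
V^\top-U=PC-CQ=(PR_x-\Pi_x)J-J(R_yQ-\Pi_y).
$$

Its Frobenius norm is at most $2c/\sqrt{1-c}\le3c$. ∎

We now show that the policy update restores the first half of (5).

**Lemma 5.** *Suppose the state is calibrated, $\mu\ge\varphi$, and (7) holds. Write $x^+=x\circ(\mathbf 1+u)$ and $y^+=y\circ(\mathbf 1+v)$. Then $\|u\|,\|v\|\le3c^2$ and $\|g_x^+\|,\|g_y^+\|\le c^2$.*

*Proof.* Consider the following map from $x^\perp\times y^\perp$ to itself:

$$
N=\begin{pmatrix}P&-U\\ V&Q\end{pmatrix}.
$$

Since $PU=PCQ=V^\top Q$, we have $N^\top N=\operatorname{diag}(H_x,H_y)$. The maps $NN^\top$ and $N^\top N$ have the same eigenvalues, so $\|NN^\top-I\|\le c$ on this space.

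The algorithm takes $u=Pa$ and $v=Qb$, where $a=P\rho_0+d_{2M+1}$ and $b=Q\rho_0'+d_{2M+1}'$. With $g=(g_x,g_y)$, we have

$$
N^\top g=\big(Pg_x+V^\top g_y,\ \ Qg_y-U^\top g_x\big).
$$

The difference between $a$ and the first component is

$$
P(\rho_0-g_x)+(d_{2M+1}-U\rho_0')+U(\rho_0'-g_y)+(U-V^\top)g_y .
$$

By (7) and Lemma 4, its norm is at most $2\varepsilon+3c^3\le5c^3$. The same bound holds for $b$ and the second component. In particular,

$$
\|u\|,\ \|v\|\le1.01\,(2.02c^2+5c^3)\le3c^2 ,
$$

so $x^+$ and $y^+$ are interior policies. Moreover,

$$
\|g-N(a,b)\|\le c\|g\|+1.01\cdot5\sqrt2\,c^3\le9c^3 .
$$

The first component of $g-N(a,b)$ is $z=g_x+Cv-u$. Thus $\Pi_x(XAy^+/\mu+\mathbf 1)=u+z$, and for some $\lambda$,

$$
X(Ay^+-\lambda\mathbf 1)/\mu=-\mathbf 1+u+z .
$$

Multiplying entrywise by $\mathbf 1+u$ gives

$$
X^+(Ay^+-\lambda\mathbf 1)/\mu=-\mathbf 1+\tilde z,\qquad \tilde z=u\circ u+(\mathbf 1+u)\circ z .
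$$

Here $\|\tilde z\|\le9c^4+1.01\cdot9c^3\le10c^3$. Since $\Pi_{x^+}X^+\mathbf 1=0$,

$$
g_x^+=\Pi_{x^+}\Big((1-\kappa)\mathbf 1+\kappa\tilde z+\kappa X^+(A^+-A)y^+/\mu\Big).
$$

By (6), its norm is at most $\varepsilon\sqrt M+1.01(10c^3+\varepsilon/16)\le12c^3\le c^2$. ∎

The echoes restore the second half of (5).

**Lemma 6.** *Under the assumptions of Lemma 5, the new gains are well defined, with ranges $(x^+)^\perp$ and $(y^+)^\perp$, and*

$$
\|H_x^+-\Pi_{x^+}\|_F,\ \|H_y^+-\Pi_{y^+}\|_F\le c .
$$

*Proof.* We first show that $\hat H$ estimates $H_x$ with an error of second order in $c$. Let $\hat V=-[d_1'\ \cdots\ d_M']$. Since $\varepsilon\sqrt M=c^3$, (7) gives

$$
\|\hat U-U\|_F,\quad \|\hat V-V\|_F,\quad \|\hat E+U\hat V\|_F\ \le\ c^3 .
$$

Hence $\|\hat E+UV\|_F\le3c^3$ and $\|\hat U\hat U^\top-UU^\top\|_F\le3c^3$. Expanding the last product below verifies the identity

$$
H_x=P^2+UV+(UV)^\top-UU^\top+(V^\top-U)(V^\top-U)^\top .
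$$

The matrix $\hat H$ estimates every term except the last, which Lemma 4 bounds by $9c^2$. As $H_x=\Pi_xH_x\Pi_x$, we obtain

$$
\|\hat H-H_x\|_F\le9c^2+9c^3\le10c^2 .
$$

The eigenvalues of $\hat H$ on $x^\perp$ are therefore at least $1-c-10c^2$. So $W$ is well defined and has range $x^\perp$. The range of $P^+$ is $Dx^\perp=(x^+)^\perp$.

It remains to account for the changes in the policies, the mutation rate and the game. Define

$$
S=\begin{pmatrix}W\\ C^\top W\end{pmatrix},\qquad \tilde S=\begin{pmatrix}DW\\ (C^+)^\top DW\end{pmatrix}.
$$

Since $S^\top S=\hat H^{-1/2}H_x\hat H^{-1/2}$, we have

$$
\|S^\top S-\Pi_x\|_F\le11c^2,\qquad \|S\|\le1.01. \tag{9}
$$

By polar decomposition, $DW=P^+\Omega$ with $\Omega^\top\Omega=\Pi_x$ and $\Omega\Omega^\top=\Pi_{x^+}$. Thus $\tilde S^\top\tilde S=\Omega^\top H_x^+\Omega$, and

$$
\|H_x^+-\Pi_{x^+}\|_F=\|\tilde S^\top\tilde S-\Pi_x\|_F. \tag{10}
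$$

We compare $\tilde S$ with $S$. For the upper block, Lemma 5 gives $\|D-I\|_F\le4c^2$.

For the lower block, put $F=\kappa\,\Pi_{y^+}\operatorname{diag}(\mathbf 1+v)$. Then $Fy=0$, so $F=F\Pi_y$. Using (4) in both epochs, together with $X^+D=X$, gives

$$
(C^+)^\top DW=-\frac\kappa\mu\,\Pi_{y^+}Y^+B^+XW=FC^\top W-\frac\kappa\mu\,\Pi_{y^+}Y^+(B^+-B)XW .
$$

Since $\|Y^+(B^+-B)X\|_F\le\nu\ell\,\|y^+\|\,\|x\|\le\varepsilon\mu/16$, the last term has Frobenius norm at most $c^3$.

The sine of the angle between $y$ and $y^+$ is at most $\|y^+-y\|/\|y\|\le\|v\|$. Hence $\|\Pi_{y^+}-\Pi_y\|_F\le\sqrt2\,\|v\|$, and

$$
\|F-\Pi_y\|_F\le1.01\,|\kappa-1|\sqrt M+\|v\|+\sqrt2\,\|v\|\le8c^2 .
$$

Because $\Pi_yC^\top=C^\top$, these estimates give

$$
\|\tilde S-S\|_F\le1.01\,(4c^2+8c^2)+c^3\le13c^2 .
$$

Together with (9) and (10), this yields

$$
\|H_x^+-\Pi_{x^+}\|_F\le11c^2+(\|S\|+\|\tilde S\|)\cdot13c^2\le38c^2\le c .\qquad ∎
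$$

*Proof of Theorem 2.* The initial policies are uniform, so $\Pi_x\mathbf 1=0$ and

$$
\|g_x\|\le\frac1{\mu_0\sqrt M}=c^2,\qquad \|H_x-\Pi_x\|_F\le\|C\|_F^2\le\frac1{(M\mu_0)^2}\le c .
$$

The initial state is therefore calibrated.

The sequence $\varphi_n$ is nondecreasing, so the epochs with $\varphi_n\le\mu_0$ form an initial segment. In these epochs $\mu_n\ge\varphi_n$, and Lemmas 3, 5 and 6 apply inductively. The total failure probability is at most

$$
\sum_{n\ge0}18M^2e^{-L_n}=\delta\sum_{n\ge0}(n+1/\varepsilon)^{-2}\le\delta .
$$

In any later epoch, $5M\mu_n=5M\mu_0\ge4$. Hence, with probability at least $1-\delta$, every round $t$ of every epoch $n$ satisfies

$$
\operatorname{NashConv}_t\le5M\mu_n. \tag{11}
$$

It remains to bound $\mu_n$ in terms of $t$. All implied constants below are absolute.

Suppose first that $\mu_n\le\varphi_n$. Since $n\le t$, we have $L_n=O(\log(Mt/\delta))$. Therefore

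$$
M\mu_n=O\Big(M^{11/6}\big(\nu\log(Mt/\delta)\big)^{1/3}\Big).
$$

Suppose instead that $\mu_n>\varphi_n$. Then $\mu_j=\mu_0(1+\varepsilon)^{-j}$ for all $j\le n$. Summing the epoch lengths in (6) gives

$$
t\le\frac{6147\,ML_n}{(\varepsilon\mu_n)^2}\sum_{i\ge0}(1+\varepsilon)^{-2i}\le\frac{6147\,ML_n}{\varepsilon^3\mu_n^2}.
$$

Thus $M\mu_n=O\big(M^{9/4}\sqrt{L_n/t}\big)$. If $n\ge1$, then also $t\ge K_{n-1}\ge(1+\varepsilon)^{2(n-1)}$. In all cases $n\le1+\varepsilon^{-1}\log t$, and so $L_n=O(\log(M\log(3t)/\delta))$.

Substituting these two bounds into (11) proves the theorem. ∎

## 4 Evaluation

We evaluate Theorem 2 analytically, first against a lower bound and then against earlier algorithms.

### 4.1 Comparison with the Statistical Limit

The following is a standard two-point testing argument. The exponent $1/3$ is familiar from nonstationary bandits [4].

**Theorem 3.** *Fix $M\ge2$, $t\ge1$, $\nu\in[0,1]$ and any learning rules, even rules that share all actions and rewards. There is a sequence of zero-sum games with drift at most $\nu$ for which*

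$$
\Pr\Big(\operatorname{NashConv}_t\ge\tfrac18\max\{t^{-1/2},\nu^{1/3}\}\Big)\ge\tfrac14 .
$$

*Proof.* Let $\omega=\frac14\max\{t^{-1/2},\nu^{1/3}\}$ and $\omega_s=[\omega-\nu|t-s|]_+$. Consider two environments, indexed by a sign. At round $s$, every entry in the first row of $A_s$ equals $\pm\omega_s$, and all other entries are zero. Agent 1 receives a reward in $\{-1,1\}$ with the prescribed mean, and agent 2 receives its negative.

Round $s$ contributes at most $\omega_s\log\frac{1+\omega_s}{1-\omega_s}\le4\omega_s^2$ to the Kullback–Leibler divergence between the two laws of the history. Reading $\omega^3/0$ as $\infty$, we have

$$
\sum_{s<t}\omega_s^2\le\min\{t\omega^2,\ \omega^3/\nu\}\le1/16 .
$$

By Pinsker's inequality, the two laws before round $t$ are within total variation distance $1/2$.

Let $p$ be the probability that agent 1 assigns to its first action at round $t$. Then $\Pr_+(p\le1/2)+\Pr_-(p>1/2)\ge1/2$, so one of the two terms is at least $1/4$. On the corresponding event, agent 1 gains at least $\omega/2$ by deviating. ∎

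### 4.2 Comparison with Earlier Algorithms

The table lists high-probability last-iterate rates for arbitrary fixed zero-sum games. It omits logarithms and factors depending on $M$.

| Work | Observations of each agent | Rate |
|---|---|---|
| Cai et al. [7] | own action and reward | $t^{-1/8}$ |
| Cai et al. [8] | own action and reward | $t^{-1/5}$ |
| Fiegel et al. [12] | own action and reward | $t^{-1/4}$ |
| Hait et al. [13]; Y. Zhang [21] | also the opponent's action | $t^{-1/2}$ |
| **Theorem 2** | **own action and reward** | $t^{-1/2}$ |

There is also a consequence in expectation. For a fixed game and a horizon $T\ge2$, taking $\delta=1/T$ gives

$$
\mathbb E\operatorname{NashConv}_t=O\Big(M^{9/4}\sqrt{\log(MT)/t}\Big)\quad\text{for all }t\le T .
$$

The rate in expectation obtained in [11] is $\tilde O(t^{-1/3})$. That algorithm uses a shared random seed but does not need a horizon.

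Our improvement concerns the exponents of $t$ and $\nu$. The constant $c_0$ is very large, and the factor $M^{9/4}$ exceeds the $\sqrt M$ attainable with observed actions [21]. The agents need no messages or shared randomness, but both must follow the protocol with a common clock and the same $M,\delta,\nu$. Each stores $O(M^2)$ numbers, more than the memory-restricted model of [10] allows. Finally, Theorem 2 concerns the echo protocol, and we do not claim this rate for BNN or Smith.

## 5 Conclusion

We have made the ERID limit theorem quantitative and constructed a replay-based protocol whose played policies approach equilibrium at rate $t^{-1/2}$, up to an iterated logarithm. Under drift, the same protocol tracks equilibrium with the optimal exponent. The $t^{-1/4}$ barrier therefore does not apply to agents that record their own actions.

Three questions remain open: i) the optimal dependence on the number of actions; ii) whether the same rate is possible without a common schedule or knowledge of the drift; and iii) the extension to more than two agents, where the block-diagonal structure used in Lemma 5 is lost.
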